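# Sharp Optimality Guarantees for PaGoDA: Distilling a One-Step Generator from an Arbitrary Diffusion Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

PaGoDA distills a diffusion model into a one-step generator by combining a reconstruction loss with an adversarial loss of weight $\lambda$. Its optimality theorem says that the generator recovers the data distribution if the two losses have a common minimizer. For data with a positive density, we show that at the base resolution this assumption holds only for a perfect teacher. We then remove it. For every data density with finite second moment, the total variation error of the optimal student, in the worst case over teachers, equals $\min\{1,\sigma^2/\lambda\}$ up to universal constants. Here $\sigma^2$ is the largest variance of a 1-Lipschitz function of the data. The upper bound extends to approximate minimizers and to arbitrary encoders, including those used for super-resolution. Under a Cheeger inequality, teacher error $\varepsilon$ leads to student error $O(\varepsilon\log(e/\varepsilon)/\lambda)$. In contrast, conventional distillation with an adversarial loss has worst-case error $1$ for every $\lambda$.

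## 1 Introduction

Distillation replaces the many sampling steps of a diffusion model by one network evaluation, but a student that imitates its teacher also inherits the teacher's errors. PaGoDA, introduced by Kim et al. [1], addresses this by encoding real data with DDIM inversion [2]. The student learns to reconstruct the data from these latents, while an adversarial loss [3] acts on samples generated from the prior.

The optimality guarantee for this method [1, Theorems 3.1 and B.4] assumes that one generator minimizes both losses. It says nothing when the losses compete, which is what an imperfect teacher causes. For related objectives, competition is known to create a bias [4]. The available comparison argument [5], adapted to PaGoDA, bounds this bias in total variation by $\sqrt{2\operatorname{tr}\operatorname{Cov}(p_{\rm data})/\lambda}$. For standard Gaussian data in dimension $d$ this is $\sqrt{2d/\lambda}$. We prove the bound $18/\lambda$ in that case, and determine the correct order for every data density with finite second moment.

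> **Guarantees without a common minimizer**
>
> 1. **(Distillation)** The worst-case bias over teachers is $\Theta(\min\{1,\sigma^2/\lambda\})$. The bias never exceeds the teacher's error, and under a Cheeger inequality the two bounds essentially multiply.
> 2. **(Super-resolution)** The bias is at most $18(\sigma+\Delta)^2/\lambda$, where $\Delta^2$ is the mean squared error forced by downsampling. The term in $\Delta$ cannot be removed.
> 3. **(Separation)** Noise-to-data distillation has no nontrivial guarantee that is uniform over teachers.

The mechanism is a change of weights. Correcting a teacher means moving its samples. The reconstruction loss charges for this motion under the *data* distribution, so samples that the teacher overproduces are cheap to move. Our proof turns this into a bound on the optimal discriminator that involves only the geometry of the data.

## 2 Preliminary

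Let $\mu=p_{\rm data}$ be a probability measure on $\mathbb R^D$ with finite second moment, and let $X\sim\mu$. The prior is $\gamma=\mathcal N(0,T^2I_d)$. An *encoder* is a Borel map $E:\mathbb R^D\to\mathbb R^d$. A *generator* is a Borel map $G:\mathbb R^d\to\mathbb R^D$, with output law $p_G=G\sharp\gamma$. We write $\mathrm{TV}(p,\mu)=\sup_A|p(A)-\mu(A)|$ and use the same letter for a measure and its Lebesgue density.

At the optimal discriminator, the adversarial loss equals $J(p_G)-\log4$ [3], where
$$J(p)=\mathrm{KL}\big(p\,\|\,\tfrac{p+\mu}2\big)+\mathrm{KL}\big(\mu\,\|\,\tfrac{p+\mu}2\big).$$
Up to an additive constant, PaGoDA therefore minimizes
$$F(G)=\mathcal L_{\rm rec}(G)+\lambda J(p_G),\qquad \mathcal L_{\rm rec}(G)=\mathbb E|X-G(E(X))|^2. \tag{1}$$
For $\delta\ge0$, we call $G$ *$\delta$-optimal* if $F(G)\le\inf F+\delta$, the infimum being over all generators.

A *teacher* is a smooth score $s(x,t)$ on $\mathbb R^d\times[0,T]$ that is Lipschitz in $x$ uniformly in $t$. Its DDIM inversion is the time-$T$ map of $\dot x=-t\,s(x,t)$, which is a diffeomorphism. Let $\mathcal T$ be the set of these maps. For $E\in\mathcal T$, the teacher's sample law and error are
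$$q=E^{-1}\sharp\gamma,\qquad \varepsilon(E)=\mathrm{TV}(q,\mu)\quad(\text{when }D=d).$$
Stage 2 of PaGoDA (distillation) has $D=d$ and $E\in\mathcal T$. Stage 3 (super-resolution) has $E=E_1\circ P$, where $P$ is a downsampling map and $E_1\in\mathcal T$.

Two quantities govern the results:
$$\sigma^2=\sup_{f\ 1\text{-Lipschitz}}\operatorname{Var}f(X),\qquad \Delta^2=\mathbb E\big|X-\mathbb E[X\mid E(X)]\big|^2 .$$
The first is the *spread constant* of Alon, Boppana and Spencer [6]. It is at most $\operatorname{tr}\operatorname{Cov}(\mu)$ and at most the Poincaré constant of $\mu$. It equals $1$ for a standard Gaussian in any dimension.

## 3 Optimality of PaGoDA without a Common Minimizer

### 3.1 Optimality Guarantee for an Arbitrary Encoder

The first result assumes no accuracy, smoothness or invertibility of the encoder. It also does not require the infimum of (1) to be attained.

**Theorem 3.1.** *For every encoder $E$ and every $\lambda>0$, there is a number $b(E,\lambda)$, the* bias*, such that every $\delta$-optimal generator satisfies*
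$$\big|\mathrm{TV}(p_G,\mu)-b(E,\lambda)\big|\le2\sqrt{\delta/\lambda}. \tag{2}$$
*Moreover,*
$$b(E,\lambda)\le\frac{18(\sigma+\Delta)^2}{\lambda}. \tag{3}$$

### 3.2 Stage 2: Sharp Dependence on the Data and the Teacher

In Stage 2 the encoder is invertible, so $\Delta=0$. The bound (3) is then sharp for each individual data density.

**Theorem 3.2.** *Let $D=d$, let $\mu$ have a density, and let $\lambda>0$.*

1. *The worst-case bias satisfies*
$$\frac1{74}\min\Big\{1,\frac{\sigma^2}\lambda\Big\}\le\sup_{E\in\mathcal T}b(E,\lambda)\le\min\Big\{1,\frac{18\sigma^2}\lambda\Big\}.$$
2. *For every $E\in\mathcal T$, $b(E,\lambda)\le\varepsilon(E)$.*
3. *Suppose that the density is positive almost everywhere and $E\in\mathcal T$. Then the following are equivalent: the two losses have a common minimizer; $b(E,\lambda)=0$; $\varepsilon(E)=0$.*

Thus, for positive densities, the Stage 2 guarantee of [1] covers exactly the case $\varepsilon(E)=0$.

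A good teacher and a large adversarial weight can also reinforce each other. We say that $\mu$ satisfies a *Cheeger inequality* with constant $\kappa>0$ if, for every Borel set $A$,
$$\liminf_{\rho\downarrow0}\frac{\mu(\operatorname{dist}(\cdot,A)<\rho)-\mu(A)}\rho\ge\kappa\min\{\mu(A),1-\mu(A)\}.$$

**Theorem 3.3.** *Let $D=d$, and let $\mu$ have a density and satisfy a Cheeger inequality with constant $\kappa$. If $E\in\mathcal T$ has error $\varepsilon>0$, then*
$$b(E,\lambda)\le\frac{900\,\varepsilon\log(e/\varepsilon)}{\kappa^2\lambda}.$$
*This is optimal up to the logarithm and the constant. For the standard exponential law on $\mathbb R$, where $\kappa=1$, and for all $\varepsilon\in(0,1]$ and $\lambda\ge1$,*
$$\sup\{b(E,\lambda):E\in\mathcal T,\ \varepsilon(E)\le\varepsilon\}\ge\frac{\varepsilon}{8e\lambda}.$$

### 3.3 Stage 3: The Cost of Super-Resolution

Since $E_1$ is invertible, Stage 3 has $\Delta^2=\mathbb E|X-\mathbb E[X\mid PX]|^2$. So (3) is again independent of the teacher. Its dependence on $\Delta$ is necessary.

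**Theorem 3.4.** *Let $k\ge2$. Let $\mu$ be the product of $\mathcal N(0,I_d)$ and the uniform law on the sphere of radius $\sqrt k$ in $\mathbb R^k$, and let $P$ keep the first $d$ coordinates. Then $\sigma^2\le2$, $\Delta^2=k$, and for all $\lambda>0$,*
$$\sup_{E_1\in\mathcal T}b(E_1\circ P,\lambda)\ge\tfrac18\min\{1,\Delta^2/\lambda\}.$$

### 3.4 Comparison with Noise-to-Data Distillation

Conventional distillation with an adversarial loss minimizes
$$F_{\rm KD}(G)=\int|E^{-1}(z)-G(z)|^2\,d\gamma(z)+\lambda J(p_G).$$
Kim et al. distinguish it from PaGoDA by its failure to recover $\mu$ exactly when the teacher is imperfect. By Theorem 3.2(3), PaGoDA has the same failure for positive densities. The two methods do, however, differ greatly in the size of the bias.

**Theorem 3.5.** *Let $D=d$. The objective $F_{\rm KD}$ has a bias $b_{\rm KD}(E,\lambda)$ in the sense of (2). For every $\mu$ and every $\lambda>0$,*
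$$\sup_{E\in\mathcal T}b_{\rm KD}(E,\lambda)=1.$$
*If $\mu=\mathcal N(0,I_d)$, $q=\mathcal N(0,4I_d)$ and $\lambda=o(d)$, then $b_{\rm KD}(E,\lambda)\to1$ as $d\to\infty$, whereas $b(E,\lambda)\le18/\lambda$.*

The proofs are in Appendix A, and Appendix A.6 compares these results with earlier work.

## 4 Conclusion

An imperfect teacher biases PaGoDA, but the bias is controlled by the data, the downsampling map and the adversarial weight. At the base resolution, the spread constant determines the worst case up to universal factors. This gives a quantitative form of the robustness to weak teachers reported in [1].

## A Theoretical Analysis

Section A.1 reduces (1) to a weighted transport problem and derives its optimality conditions. Sections A.2–A.5 prove the theorems in order.

### A.1 Preliminaries of Optimality Analysis

Put $Z=E(X)$, $m(z)=\mathbb E[X\mid Z=z]$ and $M=m(Z)$, with $m$ a Borel function defined everywhere. Decompose the law of $Z$ as $\nu=w\gamma+\nu_s$. Here $w\ge0$ is finite and Borel, and $\nu_s$ is carried by a $\gamma$-null Borel set $N_0$. By orthogonality,
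$$\mathcal L_{\rm rec}(G)=\Delta^2+\int|m-G|^2\,d\nu .$$

A *pair* is a random vector $(\xi,Y)\in\mathbb R^d\times\mathbb R^D$ with $\xi\sim\gamma$. Define
$$c(z,y)=w(z)|m(z)-y|^2,\qquad \Phi(\xi,Y)=\mathbb E\,c(\xi,Y)+\lambda J(\operatorname{Law}Y).$$
Then $F(G)\ge\Delta^2+\Phi(\xi,G(\xi))$, with equality if $G=m$ on $N_0$.

**Lemma A.1.** *$\Phi$ attains a finite minimum $\Phi^*$, and $\inf F=\Delta^2+\Phi^*$.*

*Proof.* The choice $Y=m(\xi)$ gives $\Phi\le2\lambda\log2$. Let $\theta$ be the law of $(\xi,w(\xi),m(\xi))$ on $\Omega=\mathbb R^d\times[0,\infty)\times\mathbb R^D$. Pairs correspond to probability measures on $\Omega\times\mathbb R^D$ with first marginal $\theta$. On this space the cost $((z,w,m),y)\mapsto w|m-y|^2$ is continuous.

Compactify the $y$-space by one point $\infty$. Define the cost there to be $+\infty$ if $w>0$ and $0$ if $w=0$. The extended cost is lower semicontinuous, and $J$ is weakly lower semicontinuous. The measures with first marginal $\theta$ form a weakly compact set, so a minimizer exists.

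Its mass at $\infty$ lies in $\{w=0\}$. Moving this mass to the origin leaves the cost unchanged. It does not increase $J$, by data processing, since the move preserves $\mu$. We obtain a minimizing pair. Let $p$ be its output law.

We now use Pratelli's theorem [7]: on Polish spaces, for an atomless source measure and a continuous nonnegative cost, the infimum over transport maps equals the minimum over couplings. Applied to $\theta$ and $p$, it gives generators $G_n$ with $p_{G_n}=p$ and $\Phi(\xi,G_n(\xi))\to\Phi^*$. Redefining $G_n=m$ on $N_0$ finishes the proof. ∎

Fix a minimizing pair $(\xi,Y)$, and set
$$p=\operatorname{Law}Y,\qquad V=m(\xi),\qquad b=\mathrm{TV}(p,\mu).$$
Let $N$ be a $\mu$-null Borel set carrying the $\mu$-singular parts of $p$ and of $\operatorname{Law}V$. Put $r=dp/d\mu$ off $N$ and $r=\infty$ on $N$. Then
$$J(p)=\int j(r)\,d\mu+p(N)\log2,\qquad j(r)=r\log\frac{2r}{1+r}+\log\frac2{1+r}.$$
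The central object is
$$h=j'(r)=\log\frac{2r}{1+r}\in[-\infty,\log2].$$
In terms of the optimal discriminator $D^*$, this is $\log(2(1-D^*))$.

We have $\frac12(1-1/r)\le h\le\frac12(r-1)$ and $b=\int(1-r)_+\,d\mu=\int(1-1/r)_+\,dp$. Therefore
$$\int h_+\,d\mu\le\frac b2\le\int h_+\,dp,\qquad \int h_-\,dp\le\frac b2\le\int h_-\,d\mu. \tag{4}$$
Since $r\le1-r$ when $r<1/2$, we also have
$$p\big(\log2-h>\log3\big)=p(r<1/2)\le b. \tag{5}$$

For a Borel set $A$ with $\mu(A)>0$, let $[A]$ denote the support of $\mu|_A$. Then $\mu([A])\ge\mu(A)$. A non-strict inequality between continuous functions that holds $\mu$-a.e. on $A$ holds everywhere on $[A]$.

The next lemma contains the first-order conditions familiar from entropy-transport problems [8]. We prove the form that we need.

**Lemma A.2.** *Inequality (2) holds with $b(E,\lambda)=b$. Moreover, $h>-\infty$ $\mu$-a.e., and the following hold.*

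(a) *Almost surely, $w(\xi)|V-Y|^2\le\lambda\,(h(V)-h(Y))$.*

(b) *If $t\in\mathbb R$ and $h\le t$ on a Borel set $A$ with $\mu(A)>0$, then*
$$\lambda\int(h-t)_+\,dp\le\mathbb E\operatorname{dist}(M,[A])^2 .$$

(c) *For $t\in\mathbb R$, let $U_t=\{z:\mathbb P(h(Y)\ge t\mid\xi=z)>0\}$. Then $\gamma(U_t)\ge\mu(h\ge t)$, and*
$$\lambda\,(t-h(y))_+\le w(z)|m(z)-y|^2\quad\text{for }\gamma\otimes\mu\text{-a.e. }(z,y)\in U_t\times\mathbb R^D .$$

*Proof.* **The variational inequality.** Let $(\xi,Y')$ be a pair of finite cost whose output law $p'$ has a $\mu$-density $r'$ off $N$. Mix its law with that of the minimizing pair, with weights $u$ and $1-u$.

As $u\downarrow0$, the quotients $[j(r+u(r'-r))-j(r)]/u$ decrease to $h\,(r'-r)$, read as $0$ where $r=r'=0$. They are bounded above by the integrable function $j(r')-j(r)$. Also, $h\in L^1(p)$ by (4) and $h\le\log 2$. Minimality and monotone convergence give $h\in L^1(p')$ and
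$$\mathbb E[c(\xi,Y')+\lambda h(Y')]\ge\mathbb E[c(\xi,Y)+\lambda h(Y)]. \tag{6}$$

**Proof of (2).** By (6),
$$\Phi(\xi,Y')-\Phi^*\ge\lambda\int\big[j(r')-j(r)-j'(r)(r'-r)\big]d\mu\ge\frac\lambda4\int(r'\wedge1-r\wedge1)^2\,d\mu .$$
The last step uses Taylor's formula, since $j''(u)=1/(u(1+u))$ is positive and is at least $1/2$ on $(0,1]$. As $\mathrm{TV}(p',\mu)=1-\int(r'\wedge1)\,d\mu$, the right side is at least $\frac\lambda4(\mathrm{TV}(p',\mu)-b)^2$.

Now take $Y'=G(\xi)$ for a $\delta$-optimal $G$. Enlarge $N$ to carry the singular part of $p_G$, which changes $h$ only on a $(\mu+p)$-null set. Lemma A.1 bounds the left side by $\delta$, and (2) follows. In particular, $b$ does not depend on the choice of minimizing pair.

**The pointwise inequality.** Let $Y'$ be any random vector, defined jointly with $(\xi,Y)$, whose law has a $\mu$-density off $N$. We claim that
$$c(\xi,Y)+\lambda h(Y)\le c(\xi,Y')+\lambda h(Y')\quad\text{a.s.} \tag{7}$$
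Consider the event on which (7) fails and $c(\xi,Y')\le n$. Apply (6) to the vector that equals $Y'$ on this event and $Y$ elsewhere. This shows that the event is null. Letting $n\to\infty$ proves (7).

Taking $Y'=V$ gives (a). Taking $Y'\sim\mu$ independent of $(\xi,Y)$ gives
$$\lambda h(Y)\le w(\xi)|V-y|^2+\lambda h(y)\quad\text{for }\mathbb P\otimes\mu\text{-a.e. }(\omega,y). \tag{8}$$
Hence $h>-\infty$ $\mu$-a.e.

For (b), inequality (8) yields $\lambda(h(Y)-t)_+\le w(\xi)\operatorname{dist}(V,[A])^2$. Take expectations and use $w\gamma\le\nu$.

For (c), conditioning (8) on $\xi$ gives the stated inequality, and $\gamma(U_t)\ge p(h\ge t)$. Finally, $p(h\ge t)\ge\mu(h\ge t)$. Indeed, if $t\ge0$ then $r\ge1$ on $\{h\ge t\}$, and if $t<0$ then $r<1$ on its complement. ∎

### A.2 Upper Bound with the Spread Constant

Part (b) controls $h_+$ directly. The bound on $h_-$ in part (c) involves the uncontrolled weight $w$. The following inequality removes this weight without a logarithmic loss.

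**Lemma A.3.** *Let $(M,\alpha)$ and $(X',\beta)$ be independent, where $M$ is as above, $X'\sim\mu$, and $\alpha,\beta$ are finite nonnegative random variables. If $\alpha\beta\le|M-X'|$ almost surely, then*
$$\mathbb E\alpha^2\;\mathbb E\beta^2\le8(\sigma+\Delta)^2 .$$

*Proof.* Put $\Sigma=\sigma+\Delta$. For a 1-Lipschitz function $f$, write $\bar f=\int f\,d\mu$. Since $\|X-M\|_{L^2}=\Delta$,
$$\|f(X')-\bar f\|_{L^2}\le\Sigma,\qquad\|f(M)-\bar f\|_{L^2}\le\Sigma. \tag{9}$$
By rounding down and monotone convergence, we may assume that $\alpha$ and $\beta$ take finitely many values, each with positive probability.

For a value $a$ of $\alpha$, let $u(a)=\mathbb P(\alpha\ge a)$. Let $A_a$ be the support of the law of $M$ given $\alpha\ge a$, and let $f_a=\operatorname{dist}(\cdot,A_a)$. For a value $a'$ of $\beta$, define $v(a')$, $B_{a'}$ and $g_{a'}$ in the same way from $(X',\beta)$.

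Independence and the hypothesis give $\operatorname{dist}(A_a,B_{a'})\ge aa'$. Since $M\in A_\alpha$ and $X'\in B_\beta$ almost surely,
$$\alpha\beta\le\min\{f_\alpha(X'),\,g_\beta(M)\}.$$
The variable $f_a(M)$ vanishes with probability at least $u(a)$, so (9) gives $\bar f_a\le\Sigma/\sqrt{u(a)}$. Likewise, $\bar g_{a'}\le\Sigma/\sqrt{v(a')}$. With $W=\max\{u(\alpha),v(\beta)\}$, it follows that
$$\alpha\beta\le\frac\Sigma{\sqrt W}+\max\big\{|f_\alpha(X')-\bar f_\alpha|,\ |g_\beta(M)-\bar g_\beta|\big\}. \tag{10}$$

Now $\alpha$ is independent of $X'$, and $\beta$ is independent of $M$. So by (9), the maximum in (10) has second moment at most $2\Sigma^2$.

For $t\in[0,1]$ we have $\mathbb P(u(\alpha)\le t)\le t$ and $\mathbb P(v(\beta)\le t)\le t$. Thus $\mathbb P(W\le t)\le t^2$, and
$$\mathbb E\,W^{-1}\le1+\int_1^\infty x^{-2}\,dx=2.$$
Taking $L^2$ norms in (10) gives $\|\alpha\beta\|_{L^2}\le2\sqrt2\,\Sigma$. Independence completes the proof. ∎

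***Proof of Theorem 3.1.*** Only (3) remains. Let $a=\mu(h\ge0)$ and $\Sigma=\sigma+\Delta$. We prove
$$(1-a)\,b\le\frac{2\Sigma^2}\lambda,\qquad a\,b\le\frac{16\Sigma^2}\lambda. \tag{11}$$
The sum of these two inequalities is (3).

For the first, assume $a<1$ and put $f=\operatorname{dist}(\cdot,[\{h<0\}])$. Since $\mathbb P(f(X)\ne0)\le a$, Cauchy–Schwarz gives $(\mathbb Ef(X))^2\le a\,\mathbb Ef(X)^2$. Hence $(1-a)\mathbb Ef(X)^2\le\sigma^2$, and so $(1-a)\mathbb Ef(M)^2\le\Sigma^2$. By (4) and Lemma A.2(b) with $t=0$, we have $\lambda b/2\le\mathbb Ef(M)^2$. The first inequality follows.

For the second, apply Lemma A.2(c) with $t=0$, so that $\gamma(U_0)\ge a$. If $\gamma(U_0\cap\{w=0\})>0$, then $h_-=0$ $\mu$-a.e., and $b=0$ by (4). Otherwise, let $X'\sim\mu$ be independent of $Z$, and put
$$\alpha=\begin{cases}w(Z)^{-1/2}&\text{if }Z\in U_0\setminus N_0\text{ and }w(Z)>0,\\0&\text{otherwise,}\end{cases}\qquad\beta=\sqrt{\lambda h_-(X')}.$$
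Off $N_0$, the law of $Z$ is $w\gamma$. Hence Lemma A.2(c) gives $\alpha\beta\le|M-X'|$ almost surely, and $\mathbb E\alpha^2=\gamma(U_0)\ge a$. By (4), $\mathbb E\beta^2\ge\lambda b/2$. Lemma A.3 now gives the second inequality in (11). ∎

### A.3 Sharpness in Stage 2

Suppose that $\mu$ has a density and $E\in\mathcal T$. We take $m=E^{-1}$. Then $M=X$, the vector $V$ has the positive density $q$, and $w(\xi)=\mu(V)/q(V)$. Lemma A.2(a) becomes
$$\frac{\mu(V)}{q(V)}\,|V-Y|^2\le\lambda\,(h(V)-h(Y)). \tag{12}$$
We construct teachers by Moser's method [9].

**Lemma A.4.** *For every probability density $q_0$ on $\mathbb R^d$, there are $E_n\in\mathcal T$ whose sample densities $q_n$ converge to $q_0$ in $L^1$ and almost everywhere. Consequently, let $S$ be a Borel set and $g$ a Borel function with $q_0<g$ a.e. on $S\cap\{q_0>0\}$. Then the sets $H_n=S\cap\{q_n\le g\}$ satisfy $q_n(H_n)\to q_0(S)$.*

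*Proof.* Let $\varphi$ be a smooth, compactly supported probability density. Let $\chi$ be smooth and compactly supported, with $0\le\chi<1$. The densities
$$q=(1-\chi)\gamma+\Big(\int\chi\,d\gamma\Big)\varphi$$
are smooth and positive, and they are $L^1$-dense among probability densities.

The function $q-\gamma$ is smooth and compactly supported, with integral zero. It therefore equals $\operatorname{div}\zeta$ for a smooth, compactly supported vector field $\zeta$. Put $\rho_a=(1-a)q+a\gamma$ and $v_a=\zeta/\rho_a$. Then $\partial_a\rho_a+\operatorname{div}(\rho_av_a)=0$, so the flow of $v_a$ over $a\in[0,1]$ carries $q$ to $\gamma$.

Choose a smooth function $a:[0,T]\to[0,1]$ that equals $0$ near $0$ and $1$ near $T$. The score $s(x,t)=-a'(t)v_{a(t)}(x)/t$ is then a teacher with sample law $q$.

Passing to a subsequence gives convergence almost everywhere. Finally, $q_0$-almost every point of $S$ lies in $H_n$ for all large $n$, and $|q_n(H_n)-q_0(H_n)|\to0$. ∎

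***Proof of Theorem 3.2.*** *Part 1.* The upper bound follows from (3) with $\Delta=0$. Let $B=\sup_{E\in\mathcal T}b(E,\lambda)$. Fix a closed set $A$ with $\mu(A)\ge1/2$, and put $f=\operatorname{dist}(\cdot,A)/\sqrt\lambda$. We use two kinds of teacher.

**A teacher that omits the complement of $A$.** Apply Lemma A.4 with $q_0=\mu\mathbf 1_A/\mu(A)$, $S=A$ and $g=K\mu$, where $K>2$. Then $q_n(H_n)\to1$. Write $b_n=b(E_n,\lambda)$. For the minimizing pair belonging to $E_n$, inequalities (12) and (4) give
$$\mathbb E\big[\mathbf 1_{H_n}(V)f(Y)^2\big]\le K\,\mathbb E\big[\mathbf 1_{H_n}(V)h_+(V)+h_-(Y)\big]\le\frac{K(K+1)}2\,b_n .$$
So for every $L>0$,
$$\int(f^2\wedge L)\,d\mu\le Lb_n+\frac{K(K+1)}2\,b_n+L\,(1-q_n(H_n)).$$
Let $n\to\infty$ and then $K\downarrow2$. We obtain
$$\int(f^2\wedge L)\,d\mu\le(L+3)\limsup_nb_n,\qquad\text{where }\ \varepsilon(E_n)\to1-\mu(A). \tag{13}$$
In particular, $\mu(f\ge1)\le4B$ and $\int(f^2\wedge4)\,d\mu\le7B$.

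**A teacher that overproduces distant points.** Let $I=\int_{\{f>2\}}f^2\,d\mu$, and suppose $I>0$. Set $c_0=\min\{1/5,1/I\}$ and
$$q_0=c_0f^2\mathbf 1_{\{f>2\}}\,\mu+(1-c_0I)\,\frac{\mu\mathbf 1_A}{\mu(A)}.$$
Apply Lemma A.4 with $S=\{f>2\}$ and $g=\frac29f^2\mu$. Then $q_n(H_n)\to c_0I=\min\{I/5,1\}$.

Suppose that $V\in H_n$ and $f(Y)<1$. Then $|V-Y|/\sqrt\lambda>f(V)/2$, so (12) gives
$$\log2-h(Y)\ge h(V)-h(Y)>\tfrac98>\log3 .$$
By (5), this event has probability at most $B$. Therefore
$$q_n(H_n)\le B+p(f\ge1)\le2B+\mu(f\ge1)\le6B .$$
We conclude that $\min\{I/5,1\}\le6B$, which also holds when $I=0$.

**Combining the two.** If $B\ge1/6$, the lower bound holds. Otherwise $I\le30B$, so $\int f^2d\mu\le37B$ for every such $A$. Let $\varphi$ be 1-Lipschitz with median $t$. Then
$$(\varphi-t)_+\le\operatorname{dist}(\cdot,\{\varphi\le t\}),\qquad(\varphi-t)_-\le\operatorname{dist}(\cdot,\{\varphi\ge t\}).$$
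Both sets are closed and have mass at least $1/2$. Hence $\operatorname{Var}\varphi(X)\le74\lambda B$, and $\sigma^2\le74\lambda B$.

*Part 2.* By (12), $h(Y)\le h(V)$ almost surely. Thus
$$b=p(h>0)-\mu(h>0)\le q(h>0)-\mu(h>0)\le\varepsilon(E).$$

*Part 3.* If $\varepsilon(E)=0$, then $E^{-1}$ minimizes both losses.

A common minimizer is $0$-optimal. It has $J(p_G)=0$, because some Borel map carries the atomless law $\gamma$ to $\mu$. So its existence implies $b=0$, by (2).

Finally, suppose $b=0$. Then $p=\mu$ and $h=0$ $\mu$-a.e. Since $\mu>0$ a.e., we have $h(V)=h(Y)=0$ and $\mu(V)>0$ almost surely. Now (12) gives $V=Y$, so $q=p=\mu$. ∎

### A.4 Upper Bound with the Teacher's Error

We first recall standard consequences of the Cheeger inequality (see [10]). Put $\ell(u)=\log\frac u{1-u}$, and let $A$ be closed with $0<\mu(A)<1$. The function $\rho\mapsto\ell(\mu(\operatorname{dist}(\cdot,A)<\rho))$ is nondecreasing. While it is finite, its derivative is at least $\kappa$ almost everywhere. It is therefore at least $\ell(\mu(A))+\kappa\rho$.

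This has two consequences. First, for closed sets $A,S$ and $0<u\le v<1$,
$$\mu(A)\ge u,\quad\mu(S)\ge1-v\quad\Longrightarrow\quad\kappa\operatorname{dist}(A,S)\le\ell(v)-\ell(u). \tag{14}$$
Second, $\mu(\operatorname{dist}(\cdot,A)\ge\rho)\le e^{-\kappa\rho}(1-\mu(A))/\mu(A)$. Integrating gives
$$\int\operatorname{dist}(\cdot,A)^2\,d\mu\le\frac2{\kappa^2}\,\frac{1-\mu(A)}{\mu(A)}, \tag{15}$$
which is also true when $\mu(A)=1$. The median argument above then gives $\sigma^2\le4/\kappa^2$.

***Proof of Theorem 3.3.*** If $\varepsilon>1/6$, then (3) gives $b\le72/(\kappa^2\lambda)\le432\varepsilon/(\kappa^2\lambda)$.

Assume from now on that $\varepsilon\le1/6$. Put $n=\lfloor1/\varepsilon\rfloor\ge6$ and $n'=n-3$. By Theorem 3.2(2), $b\le\varepsilon\le1/n$.

**Quantiles of $h$.** For $1\le i\le n'$, let $t_i$ be the lower $i/n$-quantile of $h$ under $\mu$. These numbers are finite and nondecreasing, and
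$$\mu(h\le t_i)\ge i/n,\qquad\mu(h\ge t_i)\ge1-i/n .$$
Define
$$A_i=[\{h\le t_i\}],\qquad S_i=\big[E^{-1}(U_{t_i})\cap\{\mu\le2q\}\big].$$
We have $q(\mu>2q)\le\int(\mu-q)_+\,dx=\varepsilon$. Passing from $q$ to $\mu$ loses at most another $\varepsilon$. Since $\mu\ll q$, Lemma A.2(c) gives
$$\mu(S_i)\ge1-\frac{i+2}n,\qquad\lambda\,(t_i-h(y))_+\le2\operatorname{dist}(y,S_i)^2\quad\text{for }\mu\text{-a.e. }y. \tag{16}$$

**Gaps between quantiles.** Let $1\le i<n'$. By (16),
$$\lambda(t_{i+1}-t_i)\le2\operatorname{dist}(A_i,S_{i+1})^2 .$$
By (14),
$$\kappa\operatorname{dist}(A_i,S_{i+1})\le\ell\Big(\frac{i+3}n\Big)-\ell\Big(\frac in\Big)\le\frac3i+\frac3{n'-i}.$$
Therefore
$$t_{i+1}-t_i\le\frac{72}{\kappa^2\lambda\,\min\{i,n'-i\}^2}. \tag{17}$$

**Tails.** The sets $S_1$ and $A_{n'}$ have $\mu$-mass at least $1-3/n$. Combining (15) with (16) and with Lemma A.2(b), respectively, gives
$$\int(t_1-h)_+\,d\mu\le\frac{24}{n\kappa^2\lambda},\qquad\int(h-t_{n'})_+\,dp\le\frac{12}{n\kappa^2\lambda}. \tag{18}$$

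**Summation.** Let $k=\lceil n'/2\rceil$. Splitting at the quantiles gives
$$\int(t_k-h)_+\,d\mu\le\int(t_1-h)_+\,d\mu+\sum_{i=1}^{k-1}\mu(h<t_{i+1})\,(t_{i+1}-t_i),$$
$$\int(h-t_k)_+\,dp\le\int(h-t_{n'})_+\,dp+\sum_{i=k}^{n'-1}p(h>t_i)\,(t_{i+1}-t_i).$$
In the first sum, $\mu(h<t_{i+1})\le2i/n$. In the second,
$$p(h>t_i)\le1-\frac in+b\le\frac{n'-i+4}n\le\frac{5(n'-i)}n .$$
By (17) and (18), both left sides are at most $384(1+\log n)/(n\kappa^2\lambda)$.

If $t_k\ge0$, the first left side dominates $\int h_-\,d\mu$. If $t_k\le0$, the second dominates $\int h_+\,dp$. In either case, (4) gives
$$b\le\frac{768(1+\log n)}{n\kappa^2\lambda}\le\frac{896\,\varepsilon\log(e/\varepsilon)}{\kappa^2\lambda},$$
where we used $1/n\le7\varepsilon/6$.

**Lower bound.** Let $\mu$ be the standard exponential law, and let $A=(-\infty,\log(2/\varepsilon)]$. Then $\mu(A)=1-\varepsilon/2$, so the teachers in (13) eventually have error at most $\varepsilon$. With $L=1$ and $\lambda\ge1$, (13) gives
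$$4\limsup_nb_n\ge\frac{\mu(\operatorname{dist}(\cdot,A)\ge1)}\lambda=\frac\varepsilon{2e\lambda}.\qquad∎$$

### A.5 Lower Bounds for Stage 3 and Noise-to-Data Distillation

***Proof of Theorem 3.4.*** The two factors of $\mu$ have Poincaré constants $1$ and $k/(k-1)$. Tensorization gives $\sigma^2\le2$.

Write $\mu_1=\mathcal N(0,I_d)$. We may take $m(z)=(E_1^{-1}(z),0)$, so $\Delta^2=k$. Then $V=(V_1,0)$, where $V_1$ has the teacher's density $q$, and $w(\xi)=\mu_1(V_1)/q(V_1)$.

Let $a=\min\{1,k/(2\lambda)\}$, and let $S$ be a half-space with $\mu_1(S)=1/2$. Apply Lemma A.4 with
$$q_0=\big(a\mathbf 1_S+(2-a)\mathbf 1_{S^c}\big)\mu_1,\qquad g=\tfrac32a\,\mu_1 .$$
Then $q_n(H_n)\to a/2$.

If $V_1\in H_n$ and $Y\in\operatorname{supp}\mu$, then $w(\xi)|V-Y|^2\ge2k/(3a)\ge4\lambda/3$. Lemma A.2(a) then gives $\log2-h(Y)\ge4/3>\log3$. By (5), this event has probability at most $b$. Also, $\mathbb P(Y\notin\operatorname{supp}\mu)\le b$. Hence $q_n(H_n)\le2b$ for the $n$-th teacher. The supremum of the bias is therefore at least $a/4\ge\frac18\min\{1,k/\lambda\}$. ∎

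***Proof of Theorem 3.5.*** With $w\equiv1$ and $m=E^{-1}$, we have $F_{\rm KD}(G)=\Phi(\xi,G(\xi))$. The proofs of Lemma A.1, of (2) and of Lemma A.2(a) apply with $\Delta=0$ and $N_0=\emptyset$. They define $b_{\rm KD}$ and give, with $V\sim q$,
$$|V-Y|^2\le\lambda\,(\log2-h(Y))=\lambda\log\big(1+1/r(Y)\big).$$

Fix a closed set $A$ and $R>0$, and put $\vartheta=(e^{R^2/\lambda}-1)^{-1}$. If $Y\in A$ and $\operatorname{dist}(V,A)\ge R$, then $r(Y)\le\vartheta$. Since $p(r\le\vartheta)\le\vartheta$,
$$b_{\rm KD}\ge\mu(A)-p(A)\ge\mu(A)-q\big(\operatorname{dist}(\cdot,A)<R\big)-\frac1{e^{R^2/\lambda}-1}. \tag{19}$$

Choose a ball $A$ with $\mu(A)$ close to $1$, and then choose $R$ large. Constant scores produce every translate of $\gamma$ as a teacher law. A distant translate makes the middle term of (19) arbitrarily small. This proves the first assertion.

The law $q=\mathcal N(0,4I_d)$ is produced by a linear score. Take $A=\{|x|\le\frac54\sqrt d\}$ and $R=\frac12\sqrt d$. By the law of large numbers, $\mu(A)\to1$ and $q(|x|<\frac74\sqrt d)\to0$. The last term of (19) tends to $0$ when $\lambda=o(d)$. The bound for PaGoDA is (3) with $\sigma=1$ and $\Delta=0$. ∎

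### A.6 Literature on the Bias of Regularized Adversarial Training

The conflict between reconstruction and distribution matching is the perception-distortion tradeoff of Blau and Michaeli [11]. Freirich et al. [12] solve it for squared error and a Wasserstein-2 constraint, using the conditional-mean decomposition that we use in Section A.1. In those works both criteria are evaluated under the same input law. PaGoDA evaluates them under different latent laws, which produces the weight $w$.

The closest results concern the unweighted problem $w\equiv1$, which is a proximal transport problem [14]. Gazdieva et al. [4, Theorem 1] prove on compact domains that a GAN with a content loss is biased when the source and target differ and the discrepancy has vanishing first variation at the target. Theorem 3.2(3) is a weighted analogue of their observation.

Choi et al. [5, Theorem 3.3] bound the marginal divergences in unbalanced transport by the cost of exact transport. Their comparison adapts to PaGoDA as follows. Take $Y'\sim\mu$ independent of $\xi$. Then
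$$\lambda J(p)\le\Phi(\xi,Y')\le2\operatorname{tr}\operatorname{Cov}(\mu),$$
and Pinsker's inequality gives $b^2\le J(p)$. This is the baseline quoted in the introduction.

Controlling a relaxed transport problem through its dual potentials is also an established strategy; Blondel et al. [13] use it in the discrete setting. To our knowledge, the new ingredients here are the control of the weighted potential by the spread constant, the matching teachers, and the quantile estimate (17).

| Result | Setting | Conclusion |
|---|---|---|
| Kim et al. [1] | PaGoDA with a common minimizer | $b=0$ |
| Gazdieva et al. [4] | Unweighted cost, source $\ne$ target | Nonzero bias, no rate |
| Comparison argument of [5], adapted | Any encoder | $b\le\sqrt{2\operatorname{tr}\operatorname{Cov}(\mu)/\lambda}$ |
| Theorem 3.1 | Any encoder | $b\le18(\sigma+\Delta)^2/\lambda$ |
| Theorem 3.2 | Stage 2, any data density | $\sup_Eb\asymp\min\{1,\sigma^2/\lambda\}$ |
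| Theorem 3.3 | Stage 2, Cheeger inequality | $b\le900\,\varepsilon\log(e/\varepsilon)/(\kappa^2\lambda)$ |

## B Limitations

Like the optimality theorem of [1], these results concern the population objective with squared Euclidean reconstruction loss and an optimal discriminator. They do not address finite samples or the convergence of gradient training.

The gap $\delta$ is measured against all Borel generators, so for a fixed architecture it includes the approximation error. That error need not be small. For example, when $D>d$, a Lipschitz generator cannot approximate a density on $\mathbb R^D$ in total variation.

The Stage 2 lower bound holds for every data density with finite second moment, whereas the Stage 3 lower bound is proved for one family. The numerical constants are not optimized, and we have not determined whether the logarithm in Theorem 3.3 is necessary.
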